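# Layer-Specific Aggregation in Personalized Federated Learning: Feature Learning via Implicit Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what layer-specific aggregation learns in regularized, personalized federated learning. The setting is the gradient flow of the Fed+ method of Kundu et al. on a two-layer linear network, from a large initialization and without weight decay. Each layer may use the mean, the geometric median or the coordinate-wise median. When no single predictor fits all parties, the flow approaches no fixed point: the shared weights diverge like $t^{1/4}$. We prove that the parties' predictors nevertheless approach the global minimizers of an explicit convex program, for almost every set of labels. All aggregation choices enter this program through one ratio $\rho$. For $\rho\le1$ it minimizes a Frobenius norm, and for large $\rho$ it minimizes the nuclear norm. Consequently, layer-specific Fed+ recovers a shared representation of rank $r$ in dimension $d$ from about $r$ samples per party, whereas Fed+ with the same aggregation on both layers needs order $d$. With $n$ samples per party, the transition occurs at $\rho$ of order $rd/n$.

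## 1 Introduction

In federated learning (McMahan et al., 2017), parties train together while keeping their data private. When their data differ, each party needs its own model. A common way to obtain one is to keep a local copy of the weights at every party and penalize its distance to a central aggregate. The Fed+ framework of Kundu et al. (2020) unifies such methods through a convex penalty $\Psi$, which determines both the aggregation function and the form of personalization. Its members FedAvg+, FedGeoMed+ and FedCoMed+ aggregate by the mean and by smoothed versions of the geometric and coordinate-wise medians.

These methods are used on neural networks, but the description of their solutions assumes convex losses. Kundu et al. observe that different layers may use different penalties, and they single out layer-specific aggregation as the most promising direction for further work. This raises two questions. What does the method learn on a network? Can a layer-specific choice achieve something that a uniform choice cannot?

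We answer both questions for two-layer linear networks. The penalty acts on weights, and a network can express large differences between predictors through tiny differences between weights, provided its shared weights are large. Training exploits this and inflates the shared weights indefinitely. The layer-specific penalties decide *which* shared weights grow. If the output layer grows fastest, every direction of personalization becomes equally cheap. If the hidden layer grows fastest, only the directions that the parties need become cheap, and the federation learns a representation.

Our contributions are (i) a global convergence theorem that identifies the limit of every two-layer hybrid of the Fed+ variants with an explicit convex program, without assuming that the trajectory converges; (ii) a classification of these hybrids by a single ratio, with an extension to nonlinear networks with fixed gates; and (iii) upper and lower bounds, matching up to constants for well-conditioned and incoherent problems, on the ratio needed to learn a shared representation from few samples per party.

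## 2 Related Work

Hanzely and Richtárik (2020) and T. Dinh et al. (2020) coupled local models by a quadratic penalty, and Kundu et al. (2020) allowed general convex penalties. The non-convex guarantees in this line of work concern approximate stationarity and do not identify the learned predictors. Duan and Wang (2023) gave a statistical theory of norm penalties in convex models. Tian et al. (2026) showed that broad families of penalties incur a dimension-dependent error under contamination.

Argyriou et al. (2008) learned shared features through an explicit nuclear-norm penalty, and Boursier et al. (2022) analyzed that penalty with few samples per task. Collins et al. (2021) proved representation recovery for FedRep, which uses the true rank, a suitable initial subspace and fresh samples. Collins et al. (2022) proved it for FedAvg with population gradients and width equal to the true rank. In meta-learning, Saunshi et al. (2020) showed that a second linear layer helps on a rank-one task family, and Yüksel et al. (2024) allowed overparameterization with infinitely many tasks.

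Gunasekar et al. (2017) conjectured that gradient flow on a matrix factorization minimizes the nuclear norm as the initialization vanishes. Li et al. (2018) proved low-rank recovery under restricted isometry, but Li et al. (2021) refuted the general conjecture. From a large initialization, ordinary training stays in the kernel regime (Chizat et al., 2019; Woodworth et al., 2020), which it can leave through weight decay (Lyu et al., 2024). For exponential losses, Lyu and Li (2020) obtained first-order optimality for a margin problem, and Chizat and Bach (2020) obtained global optimality under convergence assumptions. Our result differs from these in that the coupling between parties alone produces exact norm minimization. It holds on a fixed finite dataset, with no knowledge of the rank and no convergence assumption.

Our proofs borrow self-similar variables from Giga and Kohn (1985), the balance invariant between layers from Du et al. (2018), and dual certificates from Candès and Recht (2009). The principle that a violated dual constraint forces some weights to grow too fast appears in Chizat and Bach (2020).

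## 3 Illustration of Vanishing Coupling in Neural Networks

Throughout, $|\cdot|$ is the Euclidean or Frobenius norm. Let $\theta_k^\ell$ be the weights of party $k\in\{1,\dots,N\}$ in layer $\ell$. Fix $\sigma>0$ and convex penalties $\Psi_\ell\ge0$ with $\Psi_\ell(0)=0$. Fed+ adds to the sum of the local losses the coupling term

$$
\sum_\ell\ \min_{\tilde\theta^\ell}\ \sum_{k=1}^N\hat\Psi_\ell(\theta^\ell_k-\tilde\theta^\ell),
\qquad
\hat\Psi_\ell(z):=\min_v\Big[\Psi_\ell(v)+\frac\sigma2|z-v|^2\Big]. \tag{1}
$$

The minimizer $\tilde\theta^\ell$ is the aggregate of layer $\ell$. The rescaling symmetry of ReLU networks (Dinh et al., 2017) has the following consequence.

**Proposition 1.** *Take any $N$ bias-free ReLU or linear networks of the same depth, at least two, and of width $m$, with linear output layers. The same $N$ functions are realized by networks of width $Nm$ for which (1) is arbitrarily small.*

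Thus the objective alone places no constraint on how the parties' functions relate to one another. What the parties gain from federating must be read from the training dynamics.

## 4 Fed+ with Layer-Specific Aggregation

### 4.1 Problem Formulation

Party $k$ holds inputs $X_k\in\mathbb R^{n_k\times d}$ and labels $y_k\in\mathbb R^{n_k}$. Its network is $x\mapsto a_k^\top B_kx$, with hidden layer $B_k\in\mathbb R^{m\times d}$ and output layer $a_k\in\mathbb R^m$. We write $\Theta_k=[a_k,B_k]$ for its weights, $w_k=B_k^\top a_k$ for its predictor, and $W=[w_1,\dots,w_N]$. The federated objective is

$$
F=\frac12\sum_k|X_kw_k-y_k|^2+\min_{\tilde a,\tilde B}\sum_k\Big[\hat\Psi_a(a_k-\tilde a)+\hat\Psi_b(B_k-\tilde B)\Big].
$$

With all parties active and one local step per round, Fed+ is gradient descent on $F$. We study its limit for small learning rates,

$$
\dot\Theta_k=-\nabla_{\Theta_k}F,\qquad k=1,\dots,N. \tag{2}
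$$

### 4.2 Layer-Specific Aggregation

Each layer uses one of the three Fed+ variants, with its own $\delta>0$. In every case $\hat\Psi_\ell(z)=\frac{\sigma_\ell}2|z|^2$ near zero, for a constant $\sigma_\ell$ that we call the *stiffness* of the layer.

- **FedAvg+** has $\Psi=\frac{\sigma\delta}2|\cdot|^2$ and stiffness $\sigma\delta/(1+\delta)$.
- **FedGeoMed+** has $\Psi=\sigma\delta|\cdot|$ and stiffness $\sigma$.
- **FedCoMed+** has $\Psi=\sigma\delta\|\cdot\|_1$ and stiffness $\sigma$.

Let $\rho:=\sigma_b/\sigma_a$ be the stiffness of the hidden layer relative to the output layer. Define the seminorm

$$
R_\rho(W):=\max\big\{\langle G,W\rangle:\ G\in\mathbb R^{d\times N},\ G\mathbf 1=0,\ \|G\|_{\rm op}\le1,\ |G|^2\le\rho\big\}. \tag{3}
$$

It depends only on the centered matrix $W^\circ$, obtained by subtracting the mean column of $W$ from each column. For $\rho\le1$ it equals $\sqrt\rho\,|W^\circ|$. For $\rho\ge d$ it equals the nuclear norm $\|W^\circ\|_*$. The limit of training is described by the convex program

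$$
R^\star:=\min_W\ R_\rho(W)\quad\text{subject to}\quad X_kw_k=y_k,\quad k=1,\dots,N. \tag{4}
$$

Note that $R^\star>0$ exactly when no single predictor fits all parties.

### 4.3 Convergence Analysis

**Assumption 1.** *Each $X_k$ has full row rank, and the rows of $X_1,\dots,X_N$ together span $\mathbb R^d$.*

**Assumption 2.** *All parties start from the same weights $[a^0,B^0]$, where*
$$
(B^0)^\top a^0=0,\qquad \operatorname{rank}B^0=d,\qquad |a^0|^2=\gamma,\qquad |B^0|^2\le\kappa\gamma .
$$

For example, draw standard Gaussian weights and duplicate each hidden unit with the opposite output sign. For large width $m$, Assumption 2 then holds with high probability, with $\gamma\approx m$ and $\kappa=2d$.

**Theorem 1.** *Fix inputs satisfying Assumption 1 and a Fed+ variant for each layer. For Lebesgue-almost every $y=(y_1,\dots,y_N)$ and every $\kappa$, there is $\gamma_0$ with the following property. From every initialization satisfying Assumption 2 with $\gamma\ge\gamma_0$, the flow (2) satisfies:*

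*(a) On both layers, the aggregate equals the mean of the local weights at all times.*

*(b) The distance from $W(t)$ to the solution set of (4) tends to zero.*

*(c) The shared weights $\Theta=\frac1N\sum_k\Theta_k$ and the objective obey*
$$
\lim_{t\to\infty}\frac{|\Theta(t)|^2}{\sqrt t}=2R^\star\sqrt{\frac{\sigma_a}N},
\qquad
\lim_{t\to\infty}\sqrt t\,F(t)=\frac{R^\star\sqrt{N\sigma_a}}4 .
$$

The program (4) does not depend on the width, the initialization or the overall penalty strength $\sigma$. However strong the coupling, every party eventually fits its own data exactly.

The intuition is as follows. Near large shared weights $[a,B]$, moving a predictor by $v$ costs about $\frac12v^\top K^{-1}v$ in (1), where
$$
K=\frac{|a|^2}{\sigma_b}I+\frac1{\sigma_a}B^\top B .
$$
The flow lowers this cost by enlarging $K$. Growth of the isotropic part corresponds to the Frobenius constraint in (3). Growth of $B^\top B$ corresponds to the operator-norm constraint.

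### 4.4 Limits of the Fed+ Variants

Table 1 applies Theorem 1 to all hybrids. "Median" stands for either FedGeoMed+ or FedCoMed+, with any $\delta$.

| Hidden layer | Output layer | $\rho$ | Norm of $W^\circ$ minimized |
|---|---|---|---|
| any variant | same variant and $\delta$ | $1$ | Frobenius |
| median | median | $1$ | Frobenius |
| FedAvg+, $\delta_b$ | median | $\frac{\delta_b}{1+\delta_b}$ | Frobenius |
| median | FedAvg+, $\delta_a$ | $\frac{1+\delta_a}{\delta_a}$ | $R_\rho$; nuclear if $\delta_a\le1/d$ |
| FedAvg+, $\delta_b$ | FedAvg+, $\delta_a$ | $\frac{\delta_b(1+\delta_a)}{\delta_a(1+\delta_b)}$ | $R_\rho$; nuclear if $\rho\ge d$ |

*Table 1: The limit of each two-layer hybrid of Fed+.*

The first three rows have the same limit, namely that of one-layer FedAvg+ with a vanishing penalty. This limit is linear in the labels, so in this regime the medians do not damp an outlying party. The third row contains the example hybrid suggested by Kundu et al., with averaging first and a median last. To learn features, the order must be reversed.

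### 4.5 Networks with Fixed Gates

The theorem extends to networks $x\mapsto\sum_j(a^j)^\top B^j\phi_j(x)$ with finitely many fixed feature maps $\phi_j$. Taking $\phi_j(x)=\mathbb 1\{\langle z_j,x\rangle>0\}\,x$ gives the gated ReLU networks of Fiat et al. (2019). Taking $\phi_j(x)=x_j$ gives diagonal networks. Let $W^j$ collect the parties' predictors in block $j$.

**Corollary 1.** *Suppose that the concatenated features satisfy Assumption 1 and that each block satisfies Assumption 2. Then Theorem 1 holds with $R_\rho(W)$ replaced by $\sum_jR_\rho(W^j)$.*

For diagonal networks this is a centered group lasso, which favors personalizing few coordinates.

## 5 Performance Comparison on Personalized Regression

We now compare the limits statistically. Let $y_k=X_kw_k^\star+\varepsilon_k$, where the $X_k\in\mathbb R^{n\times d}$ have independent standard Gaussian entries. Let $T=(W^\star)^\circ$ have rank $r\ge1$, so that the parties differ only within an unknown $r$-dimensional subspace. The best single global predictor has total error $|T|$.

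Let $r_0=|T|^2/\|T\|_{\rm op}^2$ be the stable rank of $T$. Let $\mu\ge1$ be its incoherence: every row of the $N\times r$ matrix of right singular vectors has squared norm at most $\mu r/N$.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds. Suppose that*
$$
C(\mu r+\log N)\le n\le d/2,\qquad Nn\ge C\mu rd\log d .
$$
*With probability at least $0.99$ over the inputs, for every $\varepsilon$, every $\rho$ and every solution $\hat W$ of (4):*

*(a) If $\rho\ge C\mu rd/n$, then $|\hat W-W^\star|\le C\frac dn|\varepsilon|$.*

*(b) If $\max\{1,\rho/r_0\}\le d/(Cn)$ and $|\varepsilon|\le\sqrt n\,|T|$, then $|\hat W-W^\star|\ge\frac12|T|$.*

If the noise has a density given the inputs, Theorem 1 applies almost surely, so these bounds describe the limit of Fed+ itself.

For bounded $\mu$ and $r_0\asymp r$, the two parts locate the transition at $\rho\asymp rd/n$. Above it, the error vanishes with the noise, using $O(r+\log N)$ samples per party and $O(rd\log d)$ in total. Up to logarithms, this matches the number of unknown parameters. A uniform choice of aggregation has $\rho=1$. It retains half the error of a single global model whenever $n\le d/C$, however many parties take part within the stated range.

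## 6 Conclusion

On two-layer linear networks, layer-specific aggregation selects a norm. The relative stiffness of the layers determines whether Fed+ behaves like a one-layer model or learns a shared representation from nearly the minimum number of samples.

The analysis covers continuous time, full participation and large initializations. It gives no finite-time rate for the predictors, and we do not claim that the noise dependence in Theorem 2 is optimal. Trainable gates, greater depth and unsmoothed medians remain open.

# Appendix

## A.1 Proof of Proposition 1

Place the hidden layers of the $N$ networks side by side, multiply the first layer by $L>0$, and give these weights to every party. Let the output layer of party $k$ read only its own block, with its original weights divided by $L$. By positive homogeneity, the functions are unchanged. The hidden layers contribute zero to (1). Since $\hat\Psi_\ell(z)\le\frac\sigma2|z|^2$, choosing the center zero shows that the output layer contributes $O(L^{-2})$. ∎

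## A.2 Proof of Theorem 1

Write $\operatorname{avg}$ for the average over parties, and set
$$
\Theta=[a,B]=\operatorname{avg}\Theta_k,\qquad \Delta_k=[\alpha_k,\beta_k]=\Theta_k-\Theta,
$$
$$
\xi_k=y_k-X_kw_k,\qquad g_k=X_k^\top\xi_k,\qquad \bar g=\operatorname{avg}g_k,\qquad G=[g_1,\dots,g_N],
$$
$$
s=|a|^2,\qquad c=B^\top a,\qquad P=B^\top B .
$$
The symbols $\alpha,\beta,\Delta,\xi$ without an index denote the whole collections. Assumption 1 gives $|G|\asymp|\xi|$.

We analyze the gradient flow of
$$
H=\tfrac12\big(|\xi|^2+\sigma_a|\alpha|^2+\sigma_b|\beta|^2\big).
$$
It exists for all time, because the distance traveled by time $t$ is at most $\sqrt{tH(0)}$. Lemmas 2 and 3 show that $|\Delta|\lesssim\gamma^{-1/2}$ at all times. For large $\gamma$, all deviations therefore lie where the $\hat\Psi_\ell$ are quadratic. The mean is then the unique aggregate, and $F=H$ near the trajectory. Hence this flow is (2), and part (a) follows.

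The flow and its average are
$$
\dot a_k=B_kg_k-\sigma_a\alpha_k,\qquad \dot B_k=a_kg_k^\top-\sigma_b\beta_k, \tag{5}
$$
$$
\dot a=B\bar g+\operatorname{avg}\beta_kg_k,\qquad \dot B=a\bar g^\top+\operatorname{avg}\alpha_kg_k^\top . \tag{6}
$$
We also have
$$
w_k=c+B^\top\alpha_k+\beta_k^\top a+\beta_k^\top\alpha_k. \tag{7}
$$
Let $E:=\sum_k|\dot\Theta_k|^2=N|\dot\Theta|^2+|\dot\Delta|^2=-\dot H$.

By (5), the columns of all $\Theta_k$ remain in the column space of $\Theta(0)$. After an isometry of the hidden space, we may thus assume that $m=d+1$ and that $\Theta(0)$ is invertible.

### The limiting problem

For a free variable $x=(c,\hat a,\hat B,\hat\alpha,\hat\beta)$, define the polynomial maps
$$
J(x)=\tfrac12\big(N|\hat a|^2+N|\hat B|^2+\sigma_a|\hat\alpha|^2+\sigma_b|\hat\beta|^2\big),\qquad
\Lambda(x)=\big(X_k(c+\hat B^\top\hat\alpha_k+\hat\beta_k^\top\hat a)\big)_k .
$$
Let $\nabla\Lambda$ be the transposed Jacobian. With $h_k=X_k^\top\zeta_k$,
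$$
\begin{aligned}
\nabla J(x)&=\big(0,\ N\hat a,\ N\hat B,\ \sigma_a\hat\alpha,\ \sigma_b\hat\beta\big),\\
\nabla\Lambda(x)\zeta&=\Big(\sum_kh_k,\ \sum_k\hat\beta_kh_k,\ \sum_k\hat\alpha_kh_k^\top,\ (\hat Bh_k)_k,\ (\hat ah_k^\top)_k\Big).
\end{aligned} \tag{8}
$$
Call $x$ *critical with multiplier $\zeta$* if $\Lambda(x)=y$ and $\nabla J(x)=\nabla\Lambda(x)\zeta$.

**Lemma 1.** *For almost every $y$, the map $\nabla\Lambda(x)$ is injective whenever $\Lambda(x)=y$, and the critical points have at most countably many distinct multipliers.*

*Proof.* The first claim is Sard's theorem.

The set $\{(x,\zeta):\nabla J(x)=\nabla\Lambda(x)\zeta\}$ is real algebraic, and hence a finite union of smooth manifolds (Bochnak et al., 1998). By Sard's theorem, almost every $y$ is a regular value of $(x,\zeta)\mapsto\Lambda(x)$ on each of them. Near a point above such a $y$, the manifold has coordinates $(y',z)$ with $y'=\Lambda(x)$.

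On the manifold, $dJ=\langle\zeta,dy'\rangle$. So $J$ is locally independent of $z$, and so is $\zeta=\partial J/\partial y'$. Thus $\zeta$ is constant on each of the countably many components of the fiber. ∎

Fix such a $y$. In Lemmas 2 and 3, constants depend only on the data, $\sigma_a,\sigma_b$ and $\kappa$, and $\gamma$ is sufficiently large.

### The initial phase

**Lemma 2.** *On $[0,1]$ we have $|\Delta|\lesssim\gamma^{-1/2}$. Moreover,*
$$
H(1)\lesssim\gamma^{-1},\qquad\int_0^1|G|\,dt\lesssim\gamma^{-1},\qquad|\Theta(1)-\Theta(0)|\lesssim\gamma^{-1/2}.
$$

*Proof.* Since $H(0)=|y|^2/2$, the weights move by $O(1)$ on $[0,1]$. Hence $|a_k|^2\ge\gamma/2$ and $|\Theta_k|^2\lesssim\gamma$. By (5),
$$
\dot w_k=(|a_k|^2I+B_k^\top B_k)g_k-\sigma_aB_k^\top\alpha_k-\sigma_b\beta_k^\top a_k .
$$
So, for constants $c_1,C_1>0$ and almost every time,
$$
\tfrac d{dt}|\xi|\le-c_1\gamma|\xi|+C_1\sqrt\gamma|\Delta|,\qquad \tfrac d{dt}|\Delta|\le C_1\sqrt\gamma|\xi| .
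$$
Grönwall's inequality bounds $|\xi|+(c_1/C_1)\sqrt\gamma|\Delta|$ by a constant. The first inequality then gives $|\xi|\lesssim e^{-c_1\gamma t}+\gamma^{-1}$. The claims follow, using $|\dot\Theta|\lesssim\sqrt\gamma|G|$. ∎

### Growth of the shared weights

For $t\ge1$, put $\omega=(\gamma^2+4(t-1))^{1/4}$, so that $\dot\omega=\omega^{-3}$ and $\omega(1)=\sqrt\gamma$.

**Lemma 3.** *For all $t\ge1$,*
$$
|\Theta|\lesssim\omega,\qquad \sqrt H+|\Delta|+|G|\lesssim\omega^{-1},\qquad|c|\lesssim1,\qquad s\ge\gamma/2, \tag{9}
$$
$$
\sqrt s\,\big(|\bar g|+|G|^2\big)\lesssim\sqrt E . \tag{10}
$$
*Moreover $\int_1^\infty\omega^2|\dot\Theta-\omega^{-4}\Theta|^2dt<\infty$. If $\int_1^\infty|G|^2dt=\infty$, then $s\to\infty$.*

*Proof.* Define
$$
\mathcal J=\omega^2H+\frac{N|\Theta|^2}{2\omega^2},\qquad q=\lambda_{\max}(aa^\top-BB^\top).
$$
Note that $q\le s$ and $q(0)=\gamma$. Lemma 2 gives $\mathcal J(1)\le J_0$ for a constant $J_0$, and $q(1)\ge\gamma-O(1)$.

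Let $t_*$ be the first time at which $\mathcal J=J_0+1$ or $q=\gamma/2$. On $[1,t_*)$ the bounds (9) hold; the bound on $c$ follows from (7) and Assumption 1. We work on this interval and show that $t_*=\infty$.

*Step 1: proof of (10).* Both $B_k^\top a=c+\beta_k^\top a$ and $B^\top a_k=c+B^\top\alpha_k$ are $O(1)$. Hence (5) gives
$$
|\langle\alpha_k,a\rangle|\lesssim|G|+\sqrt{sE},\qquad \sigma_b\beta_kg_k=|g_k|^2a_k-\dot B_kg_k . \tag{11}
$$
Multiply both equations in (6) by $a^\top$. Using (11) and $\langle a,a_k\rangle\ge s/2$, we obtain
$$
s|G|^2\lesssim\sqrt{sE}+|\bar g|,\qquad s|\bar g|\lesssim\sqrt{sE}+|G|^2 .
$$
Adding these and using that $s$ is large proves (10).

*Step 2: $\mathcal J$ is almost decreasing.* By (5) and $\sum_k\Delta_k=0$,
$$
\begin{aligned}
N\langle\Theta,\dot\Theta\rangle&=\sum_k\langle g_k,\,2c+B^\top\alpha_k+\beta_k^\top a\rangle,\\
\langle\Delta,\dot\Delta\rangle&=\sum_k\langle g_k,\,B^\top\alpha_k+\beta_k^\top a+2\beta_k^\top\alpha_k\rangle-(2H-|\xi|^2).
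\end{aligned}
$$
Together with (9) and (10), this gives
$$
2H-N\langle\Theta,\dot\Theta\rangle=|\xi|^2-\langle\Delta,\dot\Delta\rangle-2N\langle c,\bar g\rangle+2\sum_k\langle g_k,\beta_k^\top\alpha_k\rangle=O(\sqrt E+\omega^{-4}).
$$
Differentiating $\mathcal J$ and completing the square,
$$
\dot{\mathcal J}=-\omega^2|\dot\Delta|^2-N\omega^2|\dot\Theta-\omega^{-4}\Theta|^2+\omega^{-2}\big(2H-N\langle\Theta,\dot\Theta\rangle\big). \tag{12}
$$
The last term is $O(\omega E+\omega^{-5})$. We have $\int_1^\infty\omega^{-5}dt=\gamma^{-1/2}$, and integration by parts gives
$$
\int_1^{t_*}\omega E\,dt\le\omega(1)H(1)+\int_1^{t_*}H\dot\omega\,dt\lesssim\gamma^{-1/2}.
$$
Thus $\mathcal J\le J_0+O(\gamma^{-1/2})$.

*Step 3: $q$ is almost increasing.* The matrix $aa^\top-BB^\top$ has at most one positive eigenvalue, so $q$ is simple. Let $e$ be a unit eigenvector for $q$, and put $p=\langle a,e\rangle$ and $z=B^\top e$. Then $q=p^2-|z|^2$.

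Multiplying $pa-Bz=qe$ by $B^\top$ gives $z=p(P+qI)^{-1}c$. Hence $|z|\lesssim|p|/\gamma$. Also $|\Delta|\lesssim|p|/\gamma$, because $p^2\ge\gamma/2$.

When $q$ is differentiated using (6), the terms in $\bar g$ cancel:
$$
\dot q=2\operatorname{avg}\big[\,p\langle\beta_kg_k,e\rangle-\langle\alpha_k,e\rangle\langle g_k,z\rangle\,\big].
$$
For the first term, use (11) and $p\langle a_k,e\rangle\ge p^2/2$. For the second, (5) gives $|\langle\alpha_k,e\rangle|\lesssim|p||G|/\gamma+\sqrt E$. So, with positive constants,
$$
\dot q\ge2c_2p^2|G|^2-C_2|p||G|\sqrt E\ge c_2q|G|^2-C_3E . \tag{13}
$$
In particular $q\ge q(1)-C_3H(1)\ge\gamma-O(1)$.

Steps 2 and 3 imply $t_*=\infty$ for large $\gamma$. Integrating (12) and (13) proves the last two claims. ∎

### Decay of the velocity

Introduce the time $u=\log\omega$, so that $dt=\omega^4du$, and the rescaled state
$$
x=(c,\hat a,\hat B,\hat\alpha,\hat\beta)=(c,\ a/\omega,\ B/\omega,\ \omega\alpha,\ \omega\beta).
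$$
By (7) and (9), $x$ is bounded and $\Lambda(x)\to y$.

A *window* is an interval of length one in $u$. Its length in $t$ is of order $\omega^4$. We write $\varphi\rightsquigarrow\varphi_\infty$ if $\int_v^{v+1}|\varphi-\varphi_\infty|\,du\to0$ as $v\to\infty$. Unless stated otherwise, $t$ is now large and constants may depend on the trajectory.

Lemma 1 and compactness give
$$
|\zeta|\lesssim|\nabla\Lambda(x)\zeta|\quad\text{for all }\zeta. \tag{14}
$$
The integral bound in Lemma 3 says that
$$
\frac d{du}\frac\Theta\omega=\omega^3\dot\Theta-\frac\Theta\omega\quad\text{is square integrable in }u. \tag{15}
$$

**Lemma 4.** *We have $E\lesssim\omega^{-6}$ and $|G|\lesssim\omega^{-2}$. On every window, $\int|dx/du|^2du\lesssim1$. Moreover,*
$$
\omega^4\big(\sqrt s\,|\bar g|+|B\bar g|\big)\lesssim1+|dc/du| . \tag{16}
$$

*Proof.* Apply (14) with $\zeta=\xi$, and consider the five components in (8). By (6), (10) and (11), the first three are $O(\omega\sqrt E)$. By (5) and (9), the last two are $O(\sqrt E/\omega+\omega^{-2})$. Thus
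$$
|G|\lesssim\omega\sqrt E+\omega^{-2}. \tag{17}
$$

Next, differentiate $c=B^\top a$ using (6) and (11):
$$
\dot c=(sI+P)\bar g-\sigma_b^{-1}B^\top\operatorname{avg}\dot B_kg_k+O\big(|G|^2+\sqrt{sE}\,|G|\big).
$$
Multiply by $(sI+P)^{-1/2}$. This matrix has operator norm at most $s^{-1/2}$, and its product with $B^\top$ has operator norm at most one. Hence
$$
\sqrt s\,|\bar g|+|B\bar g|\lesssim|\dot c|+|G|^2+\sqrt E\,|G| . \tag{18}
$$

Let $E_2=|\dot\xi|^2+\sigma_a|\dot\alpha|^2+\sigma_b|\dot\beta|^2$. Differentiating (7), multiplying by $X_k$ and using Assumption 1 gives
$$
|\dot c|\lesssim\omega\sqrt{E_2}+\sqrt E/\omega . \tag{19}
$$

Along a gradient flow, $\dot E$ equals $-2$ times the Hessian form evaluated at the velocity. Here this reads
$$
\dot E=-2E_2+4\sum_k\langle\dot a_k,\dot B_kg_k\rangle=-2E_2+O\big(|\bar g|E+|G|\sqrt{EE_2}\big),
$$
where we split each velocity into its mean and its deviation. Insert (18) and (19), and apply Young's inequality to the terms containing $\sqrt{E_2}$. Each of $|G|^2$, $\sqrt E|G|$ and $\sqrt E/\omega$ is $O(\omega^2E+\omega^{-4})$, by (17). We obtain
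$$
\dot E\le-E_2+C_4(\omega^2E+\omega^{-4})E . \tag{20}
$$

On a window, $\int E\,dt\lesssim\omega^{-2}$ by (9). Therefore the coefficient of $E$ in (20) has bounded integral on each window, and each window contains a time at which $E\lesssim\omega^{-6}$. Grönwall's inequality, started at such a time, gives
$$
E\lesssim\omega^{-6},\qquad\int E_2\,dt\lesssim\omega^{-6}
$$
on the next window.

Now (17) gives $|G|\lesssim\omega^{-2}$, and (18) gives (16). The bound on $dx/du$ follows from (15), (19) and $d(\omega\Delta)/du=\omega\Delta+\omega^5\dot\Delta$. ∎

### Convergence of the multiplier

Let $\Omega$ be the set of limit points of $x$. It is compact and connected.

**Lemma 5.** *Every point of $\Omega$ is critical, all with the same multiplier $\xi^\infty$, and $\omega^2\xi\rightsquigarrow\xi^\infty$.*

*Proof.* We first check, using (8), that
$$
\nabla J(x)-\nabla\Lambda(x)\,\omega^2\xi\rightsquigarrow0. \tag{21}
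$$
The first component is $-N\omega^2\bar g=O(\omega^{-1})$, by (10) and Lemma 4. For the next two, multiply (6) by $\omega^3$. The left side is $\Theta/\omega$ plus the term in (15), and the terms containing $\bar g$ vanish in the sense of $\rightsquigarrow$ by (16). For the last two, multiply (5) by $\omega$; they are $O(\omega^{-2})$ by Lemma 4.

Suppose that $x(u_j)\to x_*$ with $u_j\to\infty$. By (21), we can shift each $u_j$ by $o(1)$ so that the left side of (21) tends to zero at the shifted times. Lemma 4 shows that $x$ is uniformly continuous in $u$ and that $\omega^2\xi$ is bounded. Passing to a subsequence shows that $x_*$ is critical.

Since $\nabla\Lambda$ is injective on $\Omega$, the multiplier is a continuous function on $\Omega$. Its image is connected and, by Lemma 1, countable. It is therefore a single point $\xi^\infty$.

It follows that $\nabla J(x)-\nabla\Lambda(x)\xi^\infty\to0$. Subtracting (21) and applying (14) finishes the proof. ∎

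### Dual feasibility

Let $G^\infty$ have columns $g_k^\infty=X_k^\top\xi_k^\infty$. Criticality gives $G^\infty\mathbf 1=0$.

**Lemma 6.** *We have $\|G^\infty\|_{\rm op}^2\le N\sigma_a$ and $|G^\infty|^2\le N\sigma_b$.*

*Proof.* Assume $G^\infty\ne0$, since otherwise there is nothing to prove. Then $\int|G|^2dt=\int|\omega^2G|^2du=\infty$, so $s\to\infty$ by Lemma 3. By (16), $\omega^4\bar g\rightsquigarrow0$.

Define
$$
\mathcal G_k=\begin{pmatrix}0&g_k^\top\\ g_k&0\end{pmatrix},\qquad\bar{\mathcal G}=\operatorname{avg}\mathcal G_k,\qquad\Sigma=\operatorname{diag}(\sigma_a,\sigma_bI_d),
$$
and define $\mathcal G_k^\infty$ in the same way from $g_k^\infty$. Then (5) reads $\dot\Theta_k=\Theta_k\mathcal G_k-\Delta_k\Sigma$.

Put $Z_k=\Theta^{-1}\Delta_k$. As long as $\Theta$ is invertible and $|Z|\le1$,
$$
\dot\Theta=\Theta S,\qquad S=\bar{\mathcal G}+\operatorname{avg}Z_k\mathcal G_k,\qquad
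\dot Z_k=-Z_k\Sigma+\mathcal G_k-\bar{\mathcal G}+O(|Z||G|). \tag{22}
$$
With $\sigma_0=\min\{\sigma_a,\sigma_b\}$, this gives $\frac d{dt}|Z|\le-\sigma_0|Z|+O(|G|)$, with a constant independent of the trajectory.

We have $Z(0)=0$. Lemmas 2 and 3 give $\int_0^1|G|\,dt\lesssim\gamma^{-1}$ and $|G|\lesssim\gamma^{-1/2}$ afterwards. For large $\gamma$, therefore, $|Z|\le1/2$ throughout. Since $S$ is bounded, $\Theta$ remains invertible, and (22) holds for all time. The same differential inequality and Lemma 4 give $|Z|\lesssim\omega^{-2}$.

The bounded matrices $Y_k=\omega^2Z_k-\mathcal G_k^\infty\Sigma^{-1}$ satisfy $\dot Y_k=-Y_k\Sigma+\eta_k$, where $\eta_k\rightsquigarrow0$ by Lemma 5. On a window,
$$
\sigma_0\int|Y|\,dt\le O(1)+\int|\eta|\,dt .
$$
Dividing by the length of the window shows that $Y\rightsquigarrow0$. Consequently,
$$
\frac{d\Theta}{du}=\Theta\,(\omega^4S),\qquad
\omega^4S\rightsquigarrow S_\infty:=\operatorname{avg}\mathcal G^\infty_k\Sigma^{-1}\mathcal G^\infty_k
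=\operatorname{diag}\Big(\frac{|G^\infty|^2}{N\sigma_b},\ \frac{G^\infty G^{\infty\top}}{N\sigma_a}\Big).
$$
By Grönwall's inequality, $\Theta(u+1)=\Theta(u)\big(e^{S_\infty}+o(1)\big)$.

Let $\nu$ be the largest eigenvalue of the symmetric matrix $S_\infty$, and let $\Pi$ project onto its eigenspace. Consider the cone of row vectors $v$ with $|v(I-\Pi)|\le|v\Pi|$. For large $u$, multiplication by $e^{S_\infty}+o(1)$ preserves this cone and multiplies $|v\Pi|$ by at least $e^\nu-o(1)$.

Since $\Theta$ is invertible, some nonzero combination of its rows lies in the cone at a given large time. Along the following unit steps, $|\Theta|\ge e^{(\nu-o(1))u}$. But (9) gives $|\Theta|\lesssim e^u$. Hence $\nu\le1$, which is the claim. ∎

### Completion of the proof

The matrix $W(t)$ is bounded. By (7), each of its limit points $W$ has columns $c+\hat B^\top\hat\alpha_k+\hat\beta_k^\top\hat a$ for some point of $\Omega$, and it is feasible in (4).

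By Cauchy–Schwarz, every $G'$ admissible in (3) satisfies
$$
\langle G',W\rangle\le|\hat B||\hat\alpha|+\sqrt\rho\,|\hat a||\hat\beta| . \tag{23}
$$
Criticality and (8) give
$$
\sum_k\langle g_k^\infty,\hat B^\top\hat\alpha_k\rangle=\sigma_a|\hat\alpha|^2=N|\hat B|^2,\qquad
\sum_k\langle g_k^\infty,\hat\beta_k^\top\hat a\rangle=\sigma_b|\hat\beta|^2=N|\hat a|^2 . \tag{24}
$$

The matrix $G^\star=G^\infty/\sqrt{N\sigma_a}$ is admissible by Lemma 6, and it attains equality in (23) by (24). Thus $R_\rho(W)=\langle G^\star,W\rangle$. The $k$-th column of $G^\star$ lies in the row space of $X_k$. So every $W'$ feasible in (4) satisfies
$$
R_\rho(W')\ge\langle G^\star,W'\rangle=\langle G^\star,W\rangle=R_\rho(W).
$$
This proves (b).

By (24), at every point of $\Omega$,
$$
N(|\hat a|^2+|\hat B|^2)=\sigma_a|\hat\alpha|^2+\sigma_b|\hat\beta|^2=\sqrt{N\sigma_a}\,R^\star .
$$
Since $\omega^2\sim2\sqrt t$ and $\omega^2|\xi|^2\to0$, part (c) follows. ∎

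## A.3 Proof of Corollary 1

Equations (5)–(7) hold in each block, with $g_k^j=(X_k^j)^\top\xi_k$, where $X_k^j$ is the feature matrix of block $j$. Define $H,E,E_2,\mathcal J,J$ and $\Lambda$ for the whole network, and define $s,P,q$ and $Z$ for each block. Lemmas 1 and 2 are unchanged.

In Lemma 3, stop when $\mathcal J=J_0+1$ or some $q^j=\gamma/2$. The derivations of (10), (11), (13) and (18) use only the equations of one block, the bounds (9), and the fact that the block's velocity is at most $\sqrt E$. They therefore hold in each block. Summing over blocks gives (12), (17), (19) and (20), and hence Lemmas 3–5. Lemma 6 applies to each block separately.

Finally, (23) and (24) give $R_\rho(W^j)=\langle G^{\star j},W^j\rangle$ for every $j$. The sum of these inner products is constant on the feasible set, so the proof ends as before. ∎

## A.4 Proof of Theorem 2

Implied constants in this proof are absolute and do not depend on $C$. We use three standard facts.

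1. A $p\times q$ standard Gaussian matrix with $p\ge q$ has all singular values within $\sqrt q+z$ of $\sqrt p$, with probability at least $1-2e^{-z^2/2}$. Its expected operator norm is at most $\sqrt p+\sqrt q$ (Davidson and Szarek, 2001).
2. Consider a sum of independent positive semidefinite matrices of size $p$, each of norm at most $L$, whose mean is at least $\nu I$. The sum is at least $\frac\nu2I$ with probability at least $1-pe^{-\nu/(8L)}$ (Tropp, 2012).
3. Increasing the covariance of a centered Gaussian vector cannot decrease the expectation of a norm, by Jensen's inequality.

Let $U\in\mathbb R^{d\times r}$ and $V\in\mathbb R^{N\times r}$ hold the singular vectors of $T$, and let $U_\perp$ complete $U$ to an orthonormal basis. Let $v_k$ be the rows of $V$, and let $\bar v_k$ be the rows of $\bar V=[V,\mathbf 1/\sqrt N]$. Then $\sum_k\bar v_k\bar v_k^\top=I$ and $|\bar v_k|^2\le2\mu r/N$.

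The matrices $A_k=X_kU$ and $M_k=X_kU_\perp$ are independent and standard Gaussian. By fact 1 and a union bound, with probability at least $0.999$, every singular value of every $A_k$ is at least $\sqrt n/2$, and every singular value of every $X_k$ is of order $\sqrt d$.

**A dual certificate.** Condition on matrices $A_k$ satisfying this bound. Let $O_k$ be an orthonormal basis of $\ker A_k^\top$, and set
$$
\xi_k^0=A_k(A_k^\top A_k)^{-1}v_k,\qquad h_k=M_k^\top\xi_k^0,\qquad\tilde M_k=O_k^\top M_k .
$$
The $h_k$ are independent centered Gaussian vectors with covariance at most $b^2I$, where $b^2=4\mu r/(Nn)$. They are independent of the standard Gaussian matrices $\tilde M_k$.

Define $\mathcal A\zeta=\sum_k\tilde M_k^\top\zeta_k\bar v_k^\top$. Then
$$
\mathcal A\mathcal A^*=\sum_k\tilde M_k^\top\tilde M_k\otimes\bar v_k\bar v_k^\top .
$$
Replace the summands with $\|\tilde M_k\|_{\rm op}>3\sqrt d$ by zero. The resulting summands have norm $O(\mu rd/N)$. By rotation invariance and fact 1, the mean of their sum is at least $\frac n2I$. Fact 2 and the assumption on $Nn$ give $\mathcal A\mathcal A^*\succeq\frac n4I$ with probability at least $0.999$.

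On this event, put
$$
\zeta=-\mathcal A^*(\mathcal A\mathcal A^*)^{-1}\sum_kh_k\bar v_k^\top,\qquad\xi_k=\xi_k^0+O_k\zeta_k .
$$
The matrix $G$ with columns $X_k^\top\xi_k$ is
$$
G=UV^\top+U_\perp K,\qquad K=[\,h_k+\tilde M_k^\top\zeta_k\,]_k,\qquad K\bar V=0 .
$$

Given the $\tilde M_k$, the vector $\zeta$ is centered Gaussian with covariance at most $(4b^2/n)I$. To bound the expected norm of $[\tilde M_k^\top\zeta_k]_k$, fact 3 lets us replace $\zeta$ by $(2b/\sqrt n)\zeta'$, with $\zeta'$ independent and standard Gaussian. Given $\zeta'$, the columns $\tilde M_k^\top\zeta'_k$ are independent with covariance $|\zeta_k'|^2I$, and $\mathbb E\max_k|\zeta_k'|\lesssim\sqrt n$.

Thus each of the two parts of $K$ has expected norm at most $O(b)$ times that of a standard Gaussian matrix of the same size. This holds for both the operator and the Frobenius norm. By Markov's inequality, outside a further event of probability $0.001$,
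$$
\|K\|_{\rm op}\lesssim\sqrt{\frac{\mu rd}{Nn}}+\sqrt{\frac{\mu r}n},\qquad|K|^2\lesssim\frac{\mu rd}n .
$$
For large $C$, we conclude that $\|K\|_{\rm op}\le\frac12$. Under the hypothesis of (a), we also have $|G|+\frac12\le\sqrt\rho$.

**Part (a).** Let $D=\hat W-W^\star$ and $D_\perp=(I-UU^\top)D(I-\bar V\bar V^\top)$. The matrix $G+D_\perp/(2|D_\perp|)$ is admissible in (3), where the second term is omitted if $D_\perp=0$. Its inner product with $W^\star$ is $\|T\|_*\ge R_\rho(W^\star)$. Therefore
$$
R_\rho(\hat W)\ge R_\rho(W^\star)+\langle\xi,\varepsilon\rangle+\tfrac12|D_\perp| .
$$

On the other hand, $W^\star+[X_k^+\varepsilon_k]_k$ is feasible in (4), where $X_k^+$ is the pseudoinverse. Since $R_\rho\le\sqrt d\,|\cdot|$, this gives $R_\rho(\hat W)\le R_\rho(W^\star)+O(|\varepsilon|)$. Also $|\xi|\lesssim|G|/\sqrt d\le1$. Hence $|D_\perp|\lesssim|\varepsilon|$.

The columns of $D-D_\perp$ have the form $Up_k+U_\perp Q\bar v_k$, for vectors $p_k$ and a matrix $Q$. Since $X_k$ maps the $k$-th column of $D$ to $\varepsilon_k$,
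$$
\sum_k|A_kp_k+M_kQ\bar v_k|^2\lesssim d\,|\varepsilon|^2 .
$$
Multiplying each term by $O_k^\top$ gives $|\mathcal A^*Q|\lesssim\sqrt d|\varepsilon|$, so $|Q|\lesssim\sqrt{d/n}\,|\varepsilon|$. The same display then gives $|p|\lesssim(d/n)|\varepsilon|$. This proves (a).

**Part (b).** Let $\bar w$ be the mean column of $W^\star$, and let $T_k$ be the columns of $T$. The matrix with columns $\bar w+X_k^+(X_kT_k+\varepsilon_k)$ is feasible in (4). Moreover,
$$
\mathbb E\sum_k|X_k^+X_kT_k|^2=\frac nd|T|^2 .
$$
By Markov's inequality and the hypothesis on $\varepsilon$, outside a further event of probability $0.001$ over the inputs,
$$
R_\rho(\hat W)\lesssim\sqrt{\rho n/d}\;|T| .
$$

The matrix $\sqrt{\min\{r_0,\rho\}}\;T/|T|$ is admissible in (3). Hence
$$
\langle T,\hat W\rangle\lesssim|T|^2\sqrt{\max\{1,\rho/r_0\}\,n/d},
$$
and so $\langle T,\hat W\rangle\le|T|^2/2$ for large $C$. Since $\langle T,W^\star\rangle=|T|^2$, Cauchy–Schwarz gives $|\hat W-W^\star|\ge|T|/2$. ∎
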